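# Optimal Output-Feedback Performance Barriers and Near-Optimal Event-Triggered Control of $2\times2$ Linear Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance-barrier event-triggered control (P-ETC) postpones control updates while keeping a Lyapunov function under a decaying exponential. When only an output is measured, this barrier generally has to be multiplied by a nondecreasing factor. We determine the optimal factor. Consider a well-posed linear system with finitely many control inputs and a coercive quadratic input-to-state Lyapunov function for a bounded state-feedback gain, and fix a barrier rate below the nominal one. The optimal factor is the running maximum of the growth of the Lyapunov function, relative to the barrier, along uncontrolled trajectories with zero output. No causal controller does better. A P-ETC mechanism comes within a factor $1+\varepsilon$ at all times, with a minimum dwell-time of order $\varepsilon$. This covers the backstepping design for $2\times2$ linear hyperbolic PDEs with anti-collocated sensing and a reflection product of modulus less than one. For these PDEs, we also prove that the unraised barrier can be enforced by output feedback only if a constant proportional gain enforces it. Finally, we exhibit plants for which the factor is exponentially large in the coupling, for every Lyapunov norm of a linear state feedback with distributed and pointwise terms.

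## I. Introduction

In event-triggered control (ETC), the actuator holds its last value until a condition on the available signals calls for a new one [1], [2]. A design must guarantee both a level of performance and a positive minimum dwell-time (MDT) between updates.

For hyperbolic partial differential equations (PDEs), which describe flows in canals, pipelines and roads, the available signals are usually boundary measurements. The backstepping controller and observer of [3] have been emulated with dynamic triggering rules in [4], [5]. Observer-based ETC of abstract systems with bounded input and output operators is studied in [6].

Performance-barrier ETC (P-ETC) was introduced in [7] and carried over to PDEs in [8], [9]. It requires only that a Lyapunov function satisfy $V(t)\le \mathrm e^{-\gamma t}V(0)$, and uses the gap between the two sides, the *performance residual*, to delay events. Computing this gap requires the state. Somathilake and Diagne [10] obtained an output-feedback version for $2\times2$ hyperbolic PDEs. They replace the barrier by $\mathrm e^{-\gamma t}\max_{s\le t}\mathrm e^{\gamma s}\hat V(s)$, where $\hat V$ is computed from an observer, and prove global exponential stability (GES). Their bound contains the initial observer error with weights dictated by the proof, so the performance of the true state is no longer prescribed. This leaves a basic question: *which barriers on the true state can output feedback enforce?*

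In this article, we answer this question. Call an uncontrolled trajectory *silent* while its output is zero. Let $\varrho^*(t)$ be the supremum of $\mathrm e^{\gamma s}V(s)/V(0)$ over $s\le t$ and over trajectories that are silent up to time $s$. A controller cannot react to such trajectories, so any nondecreasing factor by which the barrier is raised must be at least $\varrho^*$. We show that this is the only obstruction, and that it can be large.

1. For well-posed linear systems satisfying a standard quadratic Lyapunov inequality (Assumption 1), P-ETC enforces the factor $(1+\varepsilon)\varrho^*$ with an MDT of order $\varepsilon$ (Theorem 1). Disturbances and measurement noise are allowed, and no convergent observer is assumed.
2. For the $2\times2$ system and any quadratic $V$ whose barrier is achievable with full state information, a linear controller without a hold attains $\varrho^*$ exactly (Theorem 2).
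3. For the same system, the factor one is enforceable if and only if some proportional feedback $U=\kappa y$ enforces it (Theorem 3).
4. For the same system, we bound the factor from below uniformly over all Lyapunov norms of linear state feedbacks with distributed and pointwise terms (Theorem 4). On an explicit family of plants, the bound is exponential in the coupling and has the correct exponent.

The closest earlier results are finite-dimensional. Whidborne and McKernan [11] minimize transient energy growth numerically over linear controllers. They show that a linear dynamic controller can remove this growth only if a static one can. Hemati and Yao [12] show that observer-based controllers cannot remove it. Theorem 3 is a counterpart of these facts for nonlinear controllers and arbitrary norms. Covariance control [13] splits a steady-state bound into a state-feedback condition and a filtering condition, much as Theorem 1 does for a transient bound. Our estimator uses the consistent sets of [14] and the worst-case certainty equivalence of [15], [16]. Limitations that are exponential in the product of an unstable pole and a delay are classical in robust control [17]. The contributions here are the exact barrier, its event-triggered enforcement, and a lower bound that survives a change of Lyapunov function.

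Section II formulates the problem. Section III gives the P-ETC mechanism and its near-optimality. Section IV studies the limits of output feedback for the hyperbolic system. Sections V and VI contain an example and the conclusion.

### A. Notations

All signals and state spaces are real. The profile of $z$ at time $t$ is $z[t]$. We write $V(z)=\|z\|^2$, where $\|\cdot\|$ is a norm equivalent to that of the state space. We call $V$ *quadratic* if this norm comes from an inner product $\langle\cdot,\cdot\rangle$. Operator norms and adjoints refer to this norm. The indicator of a set $I$ is $\mathbf 1_I$, and $*$ denotes convolution.

## II. Preliminaries and Problem Statement

For $x\in[0,1]$ and $t\ge0$, consider
$$
\begin{aligned}
&\partial_tu=-\lambda_1(x)\partial_xu+c_1(x)v,\qquad \partial_tv=\lambda_2(x)\partial_xv+c_2(x)u,\\
&u(0,t)=qv(0,t),\qquad v(1,t)=\rho u(1,t)+U(t),\qquad y(t)=v(0,t).
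\end{aligned}\tag{1}
$$
The speeds $\lambda_i\in\mathcal C^1([0,1])$ are positive, $c_i\in\mathcal C^0([0,1])$, $q\ne0$, and the initial data are in $L^2$. Set
$$\phi_i(x)=\int_0^x\frac{d\xi}{\lambda_i(\xi)},\qquad T_i=\phi_i(1),\qquad T=T_1+T_2 .$$

### A. Backstepping Coordinates and the Nominal Control

By [3], a boundedly invertible Volterra transformation $(u,v)\mapsto(\alpha,\beta)$ maps (1) to
$$
\begin{aligned}
&\partial_t\alpha=-\lambda_1\partial_x\alpha,\qquad \partial_t\beta=\lambda_2\partial_x\beta,\qquad \alpha(0,t)=q\beta(0,t),\qquad y(t)=\beta(0,t),\\
&\beta(1,t)=\rho\alpha(1,t)+U(t)-\int_0^1(N^\alpha\alpha+N^\beta\beta)\,dx,
\end{aligned}
$$
with continuous gains $N^\alpha,N^\beta$. Define $z[t]\in L^2(0,T)$ by
$$z(T_2-\phi_2(x),t)=\beta(x,t),\qquad z(T_2+\phi_1(x),t)=\alpha(x,t)/q.$$
Following the characteristics, as in [18], gives $z(\xi,t)=b(t-\xi)$, where
$$
b(t)=\rho q\,b(t-T)+\int_0^Tk(\xi)b(t-\xi)\,d\xi+U(t),\qquad y(t)=b(t-T_2).\tag{2}
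$$
The kernel $k$ is bounded, and the nominal feedback is $Kz=-\int_0^Tkz\,d\xi$. Two facts follow from (2).

- **(F1)** For $t\le T_2$, $y(t)=z^0(T_2-t)$, whatever the input.
- **(F2)** For $h\le T_2$ and $z^0=0$, the map $U\mapsto z[h]$ is an isomorphism from $L^2(0,h)$ onto the states supported in $[0,h]$, with bounds independent of $h$. Indeed, (2) is then a Volterra equation of the second kind.

### B. Output-Feedback Performance Barriers

The main result holds for a well-posed linear time-invariant system [19] on a Hilbert space $X\neq\{0\}$:
$$
z[t]=S(t)z^0+\Gamma_tw+\Phi_tU,\qquad y|_{(0,t)}=\Psi_t(z^0,w)+F_tU.\tag{3}
$$
Here $U(t)\in\mathbb R^m$, while the output $y$ and the disturbance $w$ take values in Hilbert spaces. The family $S$ is a strongly continuous semigroup. The other operators are causal and bounded for $L^2(0,t)$ signals, and $z$ is continuous in time. System (1) is the case $X=L^2(0,T)$ with no disturbance.

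A *scenario* is a pair $\omega=(z^0,w)$. Fix $\gamma\ge0$ and define
$$
E_t(\omega)=V(z^0)+\int_0^t\mathrm e^{\gamma s}|w(s)|^2ds,\qquad G_t\omega=S(t)z^0+\Gamma_tw .
$$

**Definition 1.** An *output-feedback controller* is any rule that determines $U$ on $(0,t)$ from $y$ on $(0,t)$, such that each scenario gives a unique closed-loop solution on each $[0,t]$, with $U\in L^2(0,t)$. It *enforces* a nondecreasing factor $\varrho$ if, for every scenario,
$$
V(z[t])\le \mathrm e^{-\gamma t}\varrho(t)E_t(\omega),\qquad t\ge0.\tag{4}
$$

The rule may be nonlinear and time-varying, and may have unlimited memory. Without disturbances, $\varrho\equiv1$ is the barrier of [7]–[9].

The scenarios that are silent up to time $t$ form the closed subspace $\mathcal N_t=\ker\Psi_t$, with $\mathcal N_0=X$. Define
$$
\varrho^*(t)=\sup_{0\le s\le t}\ \sup\big\{\mathrm e^{\gamma s}V(G_s\nu):\ \nu\in\mathcal N_s,\ E_s(\nu)\le1\big\}.\tag{5}
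$$
This function is finite and nondecreasing, and $\varrho^*(0)=1$.

**Proposition 1.** *If an output-feedback controller enforces $\varrho$, then $\varrho\ge\varrho^*$.*

*Proof.* Let $(U^0,y^0)$ be the closed-loop signals of the zero scenario. By (4), $\Phi_sU^0=0$. If $\nu\in\mathcal N_s$, the same signals solve the closed loop on $[0,s]$ for the scenario $\nu$. Its state at time $s$ is therefore $G_s\nu$. For $s\le t$, (4) gives $\mathrm e^{\gamma s}V(G_s\nu)\le\varrho(t)E_s(\nu)$. ∎

The converse is the issue: one controller must meet this bound for all scenarios and all times, with a piecewise constant input. We use the usual hypothesis of emulation.

**Assumption 1.** $V$ is quadratic. There are a bounded linear $K:X\to\mathbb R^m$ and constants $\mu>\gamma$, $\theta>0$ such that all solutions of (3) satisfy
$$
\mathrm e^{\mu t}V(z[t])\le V(z^0)+\int_0^t\mathrm e^{\mu s}\Big(\theta|U(s)-Kz[s]|^2+\tfrac12|w(s)|^2\Big)ds.\tag{6}
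$$

This is the integrated form of $\dot V\le-\mu V+\theta|U-Kz|^2+\frac12|w|^2$. The constant $\frac12$ normalizes the disturbance. The next lemma uses the finite rank of $K$, as in the sampled-data theory of [20].

**Lemma 1.** *Under Assumption 1, there is $\tau_0>0$ such that, for $0\le h\le\tau_0$ and every constant input $U=Kz^0+\Delta$,*
$$
\mathrm e^{\gamma h}V(z[h])\le V(z^0)+4\theta h|\Delta|^2+\int_0^h\mathrm e^{\gamma s}|w(s)|^2ds.\tag{7}
$$

*Proof.* Let $\Phi_s$ act on constant inputs. The holding error is
$$
U-Kz[s]=(I-K\Phi_s)\Delta+(K-KS(s)-K\Phi_sK)z^0-K\Gamma_sw.
$$
Let $\eta(h)$ be the supremum of $\|K\Phi_s\|$ and $\|K-KS(s)-K\Phi_sK\|$ over $s\le h$. Then $\eta(h)\to0$ as $h\to0$, because $m$ is finite, trajectories are continuous, and $S^*$ is strongly continuous. With $C=\sup_{s\le1}\|K\Gamma_s\|$ and $s\le h\le1$,
$$
|U-Kz[s]|^2\le3(1+\eta(h))^2|\Delta|^2+3\eta(h)^2V(z^0)+3C^2\int_0^h|w|^2 .
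$$
Choose $\tau_0\le1$ so that, for all $h\le\tau_0$,
$$
3\mathrm e^{\gamma h}(1+\eta(h))^2\le4,\qquad 3\theta h\mathrm e^{\gamma h}\eta(h)^2\le1-\mathrm e^{-(\mu-\gamma)h},\qquad 3\theta h\mathrm e^{\gamma h}C^2\le\tfrac12.
$$
Multiplying (6) at $t=h$ by $\mathrm e^{-(\mu-\gamma)h}$ and using $\mathrm e^{\mu s-(\mu-\gamma)h}\le\mathrm e^{\gamma s}$ gives (7). ∎

In particular, full-state feedback sampled with period $\tau_0$ achieves (4) with $\varrho\equiv1$.

## III. Performance-Barrier Event-Triggered Control

The mechanism applies the nominal gain to the state that has the *smallest performance residual* among all states consistent with the measurements.

Let Assumption 1 hold. Fix $\varepsilon>0$ and a nondecreasing $\varrho\ge(1+\varepsilon)\varrho^*$. The scenarios on $(0,t)$ form a Hilbert space with squared norm $E_t$. Those consistent with the data form the closed affine subspace
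$$\mathcal I_t=\{\omega:\ \Psi_t\omega+F_tU=y|_{(0,t)}\}.$$
It contains the true scenario and is parallel to $\mathcal N_t$. For $\omega\in\mathcal I_t$, set
$$
z^\omega[t]=G_t\omega+\Phi_tU,\qquad R_t(\omega)=\mathrm e^{-\gamma t}\varrho(t)E_t(\omega)-V(z^\omega[t]).
$$
By (5), the quadratic part of $R_t$ satisfies, for $\nu\in\mathcal N_t$,
$$
\mathrm e^{-\gamma t}\varrho(t)E_t(\nu)-V(G_t\nu)\ \ge\ \varepsilon\,\mathrm e^{-\gamma t}\varrho^*(t)E_t(\nu)\ \ge\ \varepsilon V(G_t\nu).\tag{8}
$$
Hence $R_t$ is strongly convex on $\mathcal I_t$ and has a unique minimizer $\check\omega_t$.

**Definition 2.** The *critical state* and the *guaranteed residual* are
$$\check z[t]=z^{\check\omega_t}[t],\qquad W(t)=\min_{\omega\in\mathcal I_t}R_t(\omega).$$
With $t_0=0$ and $\inf\emptyset=\infty$, the input and the event times are
$$
U(t)=K\check z[t_j]\ \text{ on }[t_j,t_{j+1}),\qquad t_{j+1}=\inf\{t\ge t_j+\tau:\ W(t)\le0\},\tag{9}
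$$
where $W$ is evaluated with the input held, and
$$
\tau=\min\Big\{\tau_0,\ \frac{\varepsilon}{8\theta\|K\|^2}\Big\}.\tag{10}
$$

These quantities can be expressed through a least-squares observer. Let $\hat\omega_t$ minimize $E_t$ on $\mathcal I_t$, and put $\hat z[t]=z^{\hat\omega_t}[t]$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal N_t$, and put $\Sigma_t=\mathrm e^{\gamma t}G_t\Pi_tG_t^*$, which does not depend on the data. Then $\varrho^*(t)=\sup_{s\le t}\|\Sigma_s\|$. The optimality condition $\varrho(t)(\check\omega_t-\hat\omega_t)=\mathrm e^{\gamma t}\Pi_tG_t^*\check z[t]$ gives
$$
\check z[t]=\Big(I-\frac{\Sigma_t}{\varrho(t)}\Big)^{-1}\hat z[t],\qquad W(t)=\mathrm e^{-\gamma t}\varrho(t)E_t(\hat\omega_t)-\langle\hat z[t],\check z[t]\rangle .
$$
The first formula has the form of the correction in [15], [16].

The following estimate bounds the loss of residual, whatever measurements arrive next.

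**Lemma 2.** *If $U$ equals a constant $\bar U$ on $[t,t+h)$ and $h\le\tau$, then*
$$
\mathrm e^{\gamma h}W(t+h)\ge W(t)-8\theta h\,|\bar U-K\check z[t]|^2.\tag{11}
$$

*Proof.* Let $\omega\in\mathcal I_{t+h}$. Its restriction to $(0,t)$ belongs to $\mathcal I_t$. Put $\tilde z=z^\omega[t]-\check z[t]=G_t(\omega-\check\omega_t)$. Expanding $R_t$ about its minimizer and using (8), we obtain
$$R_t(\omega)\ge W(t)+\varepsilon\|\tilde z\|^2.$$
Since $\varrho$ is nondecreasing and $\varrho\ge1$,
$$
\mathrm e^{-\gamma t}\varrho(t+h)E_{t+h}(\omega)\ge \mathrm e^{-\gamma t}\varrho(t)E_t(\omega)+\int_0^h\mathrm e^{\gamma s}|w(t+s)|^2ds.
$$
Apply Lemma 1 to $z^\omega$ starting at time $t$, and subtract. The disturbance terms cancel, so
$$
\begin{aligned}
\mathrm e^{\gamma h}R_{t+h}(\omega)&\ge R_t(\omega)-4\theta h\,|\bar U-K\check z[t]-K\tilde z|^2\\
&\ge W(t)+\big(\varepsilon-8\theta h\|K\|^2\big)\|\tilde z\|^2-8\theta h\,|\bar U-K\check z[t]|^2.
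\end{aligned}
$$
The middle term is nonnegative by (10). Minimizing over $\omega$ proves (11). ∎

**Theorem 1.** *Consider (3) under Assumption 1. Let $\varepsilon>0$, and let $\varrho\ge(1+\varepsilon)\varrho^*$ be nondecreasing. Then (9) is an output-feedback controller with MDT (10), and it enforces $\varrho$. Moreover, $W(t_j)=0$ at every event, so an event occurs only when a consistent trajectory touches the barrier.*

*In particular, $\varrho^*$ is the pointwise infimum of the enforceable factors. If any output-feedback controller enforces $\varrho_1$, then (9) with $\varrho=(1+\varepsilon)\varrho^*$ enforces $(1+\varepsilon)\varrho_1$.*

*Proof.* We have $\check z[0]=0$ and $W(0)=0$. Suppose that the solution has been constructed up to $t_j$ and that $W(t_j)=0$. Since $\bar U=K\check z[t_j]$, Lemma 2 gives $W\ge0$ on $[t_j,t_j+\tau]$. By (9), $W\ge0$ on all of $[t_j,t_{j+1})$.

Suppose that $t=t_{j+1}$ is finite. For $\omega\in\mathcal I_t$ and $t_j\le s<t$, the inequality $W(s)\ge0$ gives
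$$\mathrm e^{\gamma s}V(z^\omega[s])\le\varrho(s)E_s(\omega)\le\varrho(t)E_t(\omega).$$
Letting $s\uparrow t$ shows that $W(t)\ge0$. If $W(t)>0$, then by (11) $W$ would stay positive on a right neighborhood of $t$ with the input held. This contradicts (9). Thus $W(t_{j+1})=0$. The infimum in (9) is therefore attained, and the event is detected causally.

Since $t_j\ge j\tau$, induction gives a unique solution on $[0,\infty)$ with $W\ge0$. The true scenario belongs to $\mathcal I_t$, so (4) holds. The last assertions follow from Proposition 1. ∎

For system (1), consider
$$
V(z)=\int_0^{T_2}\mathrm e^{-\mu\xi}z^2\,d\xi+r\int_{T_2}^T\mathrm e^{-\mu\xi}z^2\,d\xi,\qquad (\rho q)^2\mathrm e^{\mu T}<r\le1.\tag{12}
$$
Up to a constant multiple, this is the function $V_1$ of [10] evaluated on the true state, with $r=Aq^2/B$. Admissible values of $\mu>0$ and $r$ exist whenever $|\rho q|<1$.

**Corollary 1.** *Consider (1) with $|\rho q|<1$, $V$ as in (12), and $0<\gamma<\mu$. Then $\varrho^*(t)=\varrho^*(T_2)$ for $t\ge T_2$. The mechanism (9), with the backstepping gain and $\varrho=(1+\varepsilon)\varrho^*$, gives GES in the spatial $L^2$ norm, with*
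$$V(z[t])\le(1+\varepsilon)\varrho^*(T_2)\,\mathrm e^{-\gamma t}V(z^0).$$
*No output-feedback controller achieves such an estimate with a constant smaller than $\varrho^*(T_2)$.*

*Proof.* Along (2), for almost every $t$,
$$
\dot V=-\mu V+b(t)^2-(1-r)\mathrm e^{-\mu T_2}y(t)^2-r\mathrm e^{-\mu T}b(t-T)^2.\tag{13}
$$
Substitute $b(t)=\rho q\,b(t-T)+U-Kz$ and maximize over $b(t-T)$. This gives Assumption 1 with $\theta=(1-(\rho q)^2\mathrm e^{\mu T}/r)^{-1}$.

If a trajectory is silent up to $t\ge T_2$, then $b=0$ on $(0,t-T_2)$. By (13), $V(z[t-T_2])\le\mathrm e^{-\gamma(t-T_2)}V(z^0)$. Since $z[t-T_2]\in\mathcal N_{T_2}$, we get $\mathrm e^{\gamma t}V(z[t])\le\varrho^*(T_2)V(z^0)$. Theorem 1 and Proposition 1 complete the proof. ∎

## IV. Limits of Output Feedback

This section concerns (1) with arbitrary $\rho$. Assumption 1 is not imposed. Put $h_n=2^{-n}T_2$, and call the multiples of these numbers *dyadic times*.

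### A. Exact Attainment

We use Parrott's theorem [21]. Let $A$ be a bounded operator on a Hilbert space, and let $\mathcal N,\mathcal R$ be closed subspaces. Among bounded operators $Y$ that vanish on $\mathcal N$ and have range in $\mathcal R$, the minimum of $\|A+Y\|$ is attained and equals
$$\max\{\|A|_{\mathcal N}\|,\ \|\Pi A\|\},$$
where $\Pi$ is the orthogonal projection onto $\mathcal R^\perp$. We iterate this result, as in a well-known proof of Arveson's distance formula [22].

**Theorem 2.** *Let $V$ be quadratic. Suppose that for every $z^0$ some input gives $V(z[t])\le\mathrm e^{-\gamma t}V(z^0)$ for all $t\ge0$. Then a linear output-feedback controller, not necessarily piecewise constant, enforces $\varrho^*$.*

*Proof.* Fix $h=h_n$. Let $\mathcal R$ be the range of $\Phi_h$, which is closed by (F2). The hypothesis gives $\|\Pi S(h)\|^2\le\mathrm e^{-\gamma h}$.

We construct the input on $(0,ih)$ inductively, as a bounded linear function of $z^0$ that vanishes on $\mathcal N_{ih}$. We require the map $Z_i:z^0\mapsto z[ih]$ to satisfy
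$$\|Z_i\|^2\le\mathrm e^{-\gamma ih}\varrho^*(ih).\tag{14}$$
Start with $Z_0=I$. Given $Z_i$, put $A=S(h)Z_i$ and $\mathcal N=\mathcal N_{(i+1)h}\subset\mathcal N_{ih}$. On $\mathcal N$ we have $A=S((i+1)h)$. By (5) and (14), both $\|A|_{\mathcal N}\|^2$ and $\|\Pi A\|^2$ are at most $\mathrm e^{-\gamma(i+1)h}\varrho^*((i+1)h)$. Take $Y$ from Parrott's theorem and apply the input $\Phi_h^{-1}Yz^0$ on the next interval. Then $Z_{i+1}=A+Y$ satisfies (14).

Let $\mathcal U_nz^0$ be the resulting input. The states at times $0,T_2,\dots,lT_2$ contain $b$ on $(-T,lT_2)$. By (2) and (14), the operators $\mathcal U_n:X\to L^2(0,lT_2)$ are bounded uniformly in $n$. A diagonal subsequence converges in the weak operator topology, for every $l$, to some $\mathcal U$.

At dyadic times $t$, the limit satisfies (4) with $\varrho=\varrho^*$, by weak lower semicontinuity. It also satisfies $\mathcal Uz^0=0$ on $(0,t)$ for $z^0\in\mathcal N_t$. Approaching an arbitrary $t$ from below extends both properties to all times.

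Thus $\mathcal Uz^0$ on $(0,t)$ is a linear function of $\Psi_tz^0=y-F_tU$. By (2), $F_tU$ involves $U$ only on $(0,t-T_2)$. This defines the controller recursively on intervals of length $T_2$. ∎

### B. When the Barrier Need Not Be Raised

**Theorem 3.** *Let $V$ be the square of any equivalent norm. Some output-feedback controller enforces $\varrho\equiv1$ if and only if $U=\kappa y$ does for some constant $\kappa$. If a controller that holds an input value chosen at $t=0$ for a fixed positive time enforces $\varrho\equiv1$, then so does $U\equiv0$.*

*Proof.* Proportional feedback is well posed by (2), so only necessity requires proof. Let $g$ be the response of the given controller to the measurement $y\equiv1$ on $(0,T_2)$.

Let $h\le T_2$, and let $z$ equal a constant $c\ne0$ on $(T_2-h,T_2)$. By (F1), the initial state $z/c$ receives the input $g$ on $(0,h)$. Homogeneity of the norm gives
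$$
\|S(h)z+c\,\Phi_hg\|\le\mathrm e^{-\gamma h/2}\|z\|.\tag{15}
$$
By continuity, (15) also holds for $c=0$. Taking $z=\mathbf 1_{(T_2-h,T_2)}$ and using (F2) gives $\|g\|_{L^2(0,h)}\le C\sqrt h$. Hence the averages $\kappa_n=h_n^{-1}\int_0^{h_n}g$ are bounded, and a subsequence converges to some $\kappa$.

Let $z^0$ be a dyadic step function on $(0,T_2)$, so that $y$ is one too. Let $t\le T_2$ be dyadic. For large $n$, apply the input $U_n(s)=y(s)\,g(s\bmod h_n)$. By (F1), (15) applies on each successive interval of length $h_n$. Therefore
$$\|S(t)z^0+\Phi_tU_n\|\le\mathrm e^{-\gamma t/2}\|z^0\|.$$
The $U_n$ are bounded in $L^2$. Testing against dyadic step functions shows that $U_n\rightharpoonup\kappa y$ along the subsequence. The inequality thus holds for the input $\kappa y$. It extends to all $z^0$ and $t\le T_2$ by density and continuity, and to all $t$ by the semigroup property of the proportional closed loop.

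In the last case of the statement, the initial input value is the same for all scenarios. It is zero by (4) and (F2), applied to $z^0=0$. Hence $g=0$ near zero, and $\kappa=0$. ∎

### C. A Bound Independent of the Lyapunov Function

One might hope to make $\varrho^*$ small by changing $V$. Call $V$ *admissible* if it is the square of an equivalent norm and is nonincreasing under some state feedback
$$U(t)=\int_{(0,T]}z(\xi,t)\,d\sigma(\xi),\tag{16}$$
where $\sigma$ is a finite signed measure. This includes all bounded gains and cancellation of the boundary reflection.

Define the measures
$$D=\delta_0-\rho q\,\delta_T-k\,d\xi,\qquad L=D-\sigma$$
on $[0,T]$. Both have a unit atom at zero. A Neumann series therefore gives their convolution inverses among measures of exponential growth on $[0,\infty)$. Put
$$\zeta_D=-(tD)*D^{-1},\qquad\zeta_L=-(tL)*L^{-1}.$$
On $[0,T_2]$, $\zeta_D$ is the function $\zeta$ that solves
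$$
\zeta(t)=t\,k(t)+\int_0^tk(t-s)\zeta(s)\,ds.\tag{17}
$$
It depends only on the plant. The next lemma is a time-domain form of a classical Hermite–Biehler inequality [23].

**Lemma 3.** *If all solutions under (16) are bounded, then every $f\in\mathcal C_c^\infty(0,\infty)$ satisfies*
$$\int f\,(\zeta_L*f)\,dt\ge-\frac T2\int f^2dt.$$

*Proof.* The Laplace transform $\hat L$ is entire, is bounded on $\operatorname{Re}s\ge0$, and tends to one uniformly as $\operatorname{Re}s\to\infty$. It has no zero with $\operatorname{Re}s>0$, since $b(t)=\mathrm e^{st}$ would then give an unbounded solution.

Fix $x>0$ and let
$$F(s)=\frac{\mathrm e^{-sT}\hat L(x-s)}{\hat L(x+s)},\qquad\operatorname{Re}s\ge0.$$
The numerator is bounded because $L$ is supported in $[0,T]$. Hence $F$ is bounded for large $\operatorname{Re}s$. Also, $|F|=1$ on the imaginary axis. For large $C$, the function $\log(C/|\hat L|)$ is positive and harmonic in the right half-plane, so Harnack's inequality gives $\log|F(s)|\le C_x(1+|s|^2)$. The Phragmén–Lindelöf principle, first in a vertical strip and then in the half-plane, gives $|F|\le1$. Consequently, for real $\nu$,
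$$0\ge\operatorname{Re}\frac{F'}{F}(\mathrm i\nu)=-T-2\operatorname{Re}\frac{\hat L'}{\hat L}(x+\mathrm i\nu).$$

Thus $\hat L'/\hat L+T/2$ has nonnegative real part in the right half-plane. In particular, it is polynomially bounded on $\operatorname{Re}s\ge x$. For large $\operatorname{Re}s$, it is the Laplace transform of $\zeta_L+\frac T2\delta_0$. The Paley–Wiener and Plancherel theorems now give
$$\int\mathrm e^{-2xt}f\,\Big(\zeta_L*f+\frac T2f\Big)dt\ge0.$$
Let $x\downarrow0$. ∎

**Theorem 4.** *Let $V$ be admissible, and suppose that an output-feedback controller enforces $\varrho$. Put $M=\sqrt{\varrho(T_2)}$. For every integer $n\ge2$ and every $f\in\mathcal C_c^\infty(0,T_2-T_2/n)$,*
$$
-\int f\,(\zeta*f)\,dt-\frac T2\int f^2dt\ \le\ 2nT_2^2\,(M+1)\,\|f'\|_{L^1}^2.\tag{18}
$$

*Proof.* Consider trajectories on $[0,T_2]$ that start from rest. Parametrize them by their deviation from (16), namely $d=U-\sigma*b=L*b$. Then $U=\Theta d$, where $\Theta$ is convolution with $D*L^{-1}$. By (F2),
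$$\|d\|_\star=\max_{t\le T_2}\|z[t]\|$$
is an equivalent norm on $L^2(0,T_2)$. Operator norms in this proof refer to $\|\cdot\|_\star$. Let $P_\ell$ be multiplication by $\mathbf 1_{[0,\ell]}$. We record three bounds.

(a) Delaying $d$ delays the trajectory, so right shifts are contractions. Integrating over the shift shows that $(Jd)(t)=\int_0^td$ has norm at most $T_2$.

(b) The operator $P_\ell$ switches to the feedback (16) at time $\ell$, so it is a contraction. Multiplication by $f$ equals $-\int_0^{T_2}f'(\ell)P_\ell\,d\ell$ and has norm at most $\|f'\|_{L^1}$.

(c) The operator $\Theta^{-1}P_\ell\Theta$ switches to $U=0$ at time $\ell$. The state $z[\ell]$ is supported in $[0,\ell]$, so it belongs to $\mathcal N_{T_2-\ell}$ by (F1). By Proposition 1, this operator has norm at most $M$.

We now compare the two ways of switching. By (b) and (c),
$$H=\int_0^{T_2}\big(\Theta^{-1}P_\ell\Theta-P_\ell\big)\,d\ell$$
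has norm at most $T_2(M+1)$. The integral $\int_0^{T_2} P_\ell\,d\ell$ is multiplication by $T_2-t$. Since multiplication by $t$ is a derivation for convolution,
$$Hd=td-\Theta^{-1}(t\,\Theta d)=(\zeta_D-\zeta_L)*d.$$

Let $g=J(f\cdot Hf)$ and $c=\int f\,Hf\,dt$. Writing $f=f\cdot\mathbf 1_{[0,T_2]}$, we obtain
$$\|g\|_\star\le T_2^2(M+1)\|f'\|_{L^1}^2\,\|\mathbf 1_{[0,T_2]}\|_\star .$$
Divide $[0,T_2]$ into $n$ equal intervals, with indicators $\chi_1,\dots,\chi_n$. While $d=\chi_i$ is nonzero, the trajectory follows the same path for every $i$, and afterwards its norm does not increase. Hence all $\|\chi_i\|_\star$ are equal, and $\|\mathbf 1_{[0,T_2]}\|_\star\le n\|\chi_n\|_\star$.

On the last interval, $g$ equals $c$. Thus $c\chi_n=g-P_{T_2-T_2/n}\,g$, and $|c|\,\|\chi_n\|_\star\le2\|g\|_\star$. Combining these bounds gives
$$|c|\le2nT_2^2(M+1)\|f'\|_{L^1}^2.$$
Finally, $\int f(\zeta*f)\,dt=c+\int f(\zeta_L*f)\,dt$, and Lemma 3 gives (18). ∎

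## V. An Analytical Example

Take $\lambda_1=\lambda_2=1$, $c_1=0$ and $c_2=2a/q$, with $a\ge3$. Fix $\rho,q$ with $|\rho q|<1$, and fix $0<\gamma<\mu$ with $(\rho q)^2\mathrm e^{2\mu}<1$. Here $T_2=1$ and $T=2$.

Let $M_{\min}(a)$ be the infimum of $\sup_t\sqrt{\varrho(t)}$ over all admissible $V$ and all factors enforceable by output feedback. With full-state feedback, the corresponding number is one for every $a$, even with a hold, by Lemma 1.

**Corollary 2.** *There are $C_1,C_2>0$, independent of $a$, such that for all large $a$,*
$$C_1a^{-3}\mathrm e^{a}\le M_{\min}(a)\le C_2\,a\,\mathrm e^{a}.$$
*The upper bound is achieved by (9) with the Lyapunov function (12).*

*Proof.* Starting from rest, $u(x,t)=qy(t-x)$. Integrating the $v$-equation along a characteristic gives
$$y(t+1)=\rho q\,y(t-1)+a\int_{t-1}^{t+1}y(s)\,ds+U(t).$$
The input-output map determines $k$ in (2), so $k\equiv a$. By (17), $\zeta(t)=\mathrm e^{at}-1$.

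For the lower bound, take $n=\lceil a\rceil$ and $f=\mathbf 1_{[0,1/n]}-\mathbf 1_{[1-2/n,\,1-1/n]}$. This is an $L^2$ limit of functions $f_i\in\mathcal C_c^\infty(0,1-1/n)$ with $\|f_i'\|_{L^1}=4$. In $\int f(\zeta*f)\,dt$, the two diagonal terms sum to at most $(\mathrm e-1)/n^2$, and the cross term is at most $-(\mathrm e^{a-3}-1)/n^2$. Also, $\frac T2\int f^2dt=2/n$. Theorem 4 gives
$$M+1\ge\frac{\mathrm e^{a-3}-\mathrm e-2n}{32n^3}.$$

For the upper bound, take $r=1$ in (12). With $U=0$ and $t\le1$, (2) reads
$$b(t)=g(t)+a\int_0^tb,\qquad g(t)=\rho q\,b(t-2)+a\int_{t-2}^0b.$$
Here $\|g\|_{L^2(0,1)}\le(1+\sqrt2a)\|z^0\|_{L^2}$. Since $b=g+(a\mathrm e^{at})*g$, Young's inequality gives $\|b\|_{L^2(0,1)}\le\mathrm e^a\|g\|_{L^2(0,1)}$. Using $\mathrm e^{-2\mu}\|z\|_{L^2}^2\le V(z)\le\|z\|_{L^2}^2$, we obtain
$$\varrho^*(1)\le\mathrm e^{3\mu}\big(1+(1+\sqrt2a)^2\mathrm e^{2a}\big).$$
Corollary 1 with $\varepsilon=1$ completes the proof. ∎

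## VI. Conclusion

Under Assumption 1, the optimal output-feedback performance barrier is a running maximum over silent trajectories. Applying the nominal gain to the consistent state with the least residual enforces this barrier within a factor $1+\varepsilon$, with an MDT of order $\varepsilon$. For $2\times2$ hyperbolic PDEs with anti-collocated sensing, the barrier must be raised unless proportional feedback already enforces it. For some of these plants, it must be raised exponentially for every admissible Lyapunov function.

The optimality proved here concerns barriers on Lyapunov functions. We have not minimized the number of events or the overshoot of the unweighted $L^2$ norm of $(u,v)$. These questions, and the numerical approximation of the least-squares observer, are left for future work.
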